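\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\one}{\mathbf{1}}

\title{Optimal control on finite graphs: a short proof of long-term convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Guéant and Manziuk studied controlled continuous-time Markov chains on strongly connected finite graphs. They proved that the value function, minus a linear drift, converges as the horizon tends to infinity, provided the Hamiltonians are strictly increasing. We give a short proof of this theorem, based on one differential inequality for the time derivative of the value function. The ergodic equation does not have to be solved beforehand, and no strong maximum principle is used. Under their standing assumptions on the costs, the same proof gives convergence without strict monotonicity, which only serves to make the limit unique up to a constant.
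\end{abstract}

\section{Introduction}

When the horizon $T$ of an undiscounted control problem is large, one expects its value to be close to $\gamma T$ plus a function of the initial state. It is often easy to show that the remainder is bounded. It is harder to show that it does not oscillate.

Guéant and Manziuk \cite[Theorem 3]{gm} proved convergence for an agent who pays to choose transition intensities on a strongly connected finite graph, assuming that the Hamiltonians are strictly increasing in each coordinate. Their proof has two parts. They first solve the ergodic equation, by way of the infinite-horizon discounted problem, estimates based on hitting times, and a vanishing discount limit. They then obtain convergence from a strong maximum principle, applied to a limit trajectory built with the Arzelà--Ascoli theorem and the continuity of the semi-group. Among related results, Lembersky \cite{lembersky} had proved convergence for finitely many actions, and Guéant \cite{gueant} later treated entropic costs with the Perron--Frobenius theorem. Angeli and Sontag \cite{as} studied strongly monotone translation-invariant flows by comparing a trajectory with its time shifts, also using an invariance argument on limit sets.

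In this note we replace both parts of the proof in \cite{gm} by a study of the velocity $\dot U$, where $U(T)$ is the vector of values for the horizon $T$. There are three steps. (i)~The largest coordinate of $\dot U$ cannot increase and the smallest cannot decrease, and this keeps the differences $U_i-U_j$ bounded. (ii)~A persistent gap between the extreme velocities would drive two coordinates of $U$ apart, so all the velocities tend to a common limit $\gamma$. (iii)~Any limit point of $U$ modulo constants therefore solves the ergodic equation, and $U$ cannot move away from such a solution. The three steps use the same inequality. Beyond it, we need only the Cauchy--Lipschitz and Bolzano--Weierstrass theorems and calculus for Lipschitz functions of one variable. Neither convexity nor strict monotonicity of the Hamiltonians enters these steps.

The underlying ideas have a history. The monotonicity in (i) is the continuous-time form of Odoni's bounds for value iteration \cite{odoni}, and propagating bounds along paths is standard in nonlinear Perron--Frobenius theory \cite{gg}. Steps (ii) and (iii) follow the scheme of Ishikawa's theorem on averaged iterations of nonexpansive maps \cite{ishikawa}, which was applied to monotone homogeneous maps in discrete time in \cite{gs,agnt}. This is the closest earlier argument. For nonexpansive evolution equations, the decay of the velocity is known with a rate, by the finer estimates of Baillon and Bruck \cite{bb} (see also \cite[Section 5]{bcp}). Convergence without strong monotonicity is also known for smooth monotone translation-invariant flows having an equilibrium \cite{dfg} and, by an argument on velocities, for bounded trajectories of analytic flows that are nonexpansive in a polyhedral norm \cite{jcb,ds}. Our contribution is to show that, for the problem of \cite{gm}, this scheme reduces to a few lines and yields the ergodic solution and the convergence together. None of the results just cited is used in the proofs.

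Section 2 describes the problem. Section 3 establishes the basic inequality and the bounds of step (i). Section 4 contains steps (ii) and (iii) and the theorem of \cite{gm}. Section 5, on which the convergence proof does not depend, supplies the verification argument and recovers the vanishing discount limit as a consequence.

\section{Notation and description of the problem}

Let $\mathcal G$ be a directed graph on $\mathcal I=\{1,\dots,N\}$, with $N\ge2$ (the case of a single node is trivial). We write $\mathcal V(i)\subset\mathcal I\setminus\{i\}$ for the set of successors of $i$. As in \cite{gm}, the graph is connected in the strong sense: a directed path leads from any node to any other. For $x\in\mathbb R^N$, we denote by $\max x$ and $\min x$ its extreme coordinates, and we set $\osc x=\max x-\min x$ and $\one=(1,\dots,1)$.

At node $i$, choosing the intensities $\lambda\in\mathbb R_+^{\mathcal V(i)}$ costs $L(i,\lambda)\in\mathbb R\cup\{+\infty\}$ per unit of time. The standing assumptions of \cite{gm} are that each function $L(i,\cdot)$ is
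\begin{enumerate}[label=(A\arabic*)]
\item finite at some point $(a_{ij})_{j\in\mathcal V(i)}$ with positive coordinates;
\item lower semi-continuous;
\item bounded from below;
\item super-linear: $L(i,\lambda)/\|\lambda\|_\infty\to+\infty$ as $\|\lambda\|_\infty\to+\infty$.
\end{enumerate}
A control is a family of deterministic, non-negative, locally integrable functions $s\mapsto\lambda_s(i,j)$ indexed by the edges. Given a terminal payoff $g\in\mathbb R^N$ and a discount rate $r\ge0$, the value function is
\begin{equation}\label{value}
u_i^{T,r}(t)=\sup_\lambda\mathbb E\left[-\int_t^Te^{-r(s-t)}L\big(X_s,\lambda_s(X_s,\cdot)\big)ds+e^{-r(T-t)}g_{X_T}\right],
\end{equation}
where $X$ is the Markov chain with intensities $\lambda$ and $X_t=i$. For $r>0$, we denote by $u_i^r$ the value of the same problem on $[0,+\infty)$, with no terminal payoff.

We define the Hamiltonians and the associated vector field $F$ by
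$$H(i,p)=\sup_{\lambda\in\mathbb R_+^{\mathcal V(i)}}\big(\lambda\cdot p-L(i,\lambda)\big),\qquad F_i(x)=H\left(i,(x_j-x_i)_{j\in\mathcal V(i)}\right).$$
Adding a multiple of $\one$ to $x$ does not change $F(x)$. The usual verification argument, given in Section~5, shows that $u^{T,0}(t)=U(T-t)$, where $U$ solves the Hamilton-Jacobi equation
\begin{equation}\label{HJ}
\dot U=F(U)
\end{equation}
with $U(0)=g$. The ergodic equation, with unknown $(\gamma,\xi)\in\mathbb R\times\mathbb R^N$, is
\begin{equation}\label{erg}
F(\xi)=\gamma\one.
\end{equation}
It says that $t\mapsto\xi+\gamma t\one$ solves Eq.~\eqref{HJ}.

By (A1), (A2) and (A4), the supremum defining $H(i,p)$ is finite and attained, and the maximizers remain bounded when $p$ does. Thus $H(i,\cdot)$ is a finite supremum of non-decreasing affine functions. In particular it is convex, hence locally Lipschitz. Testing the supremum at the point given by (A1), we see that the following two properties hold.
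\begin{enumerate}[label=(H\arabic*)]
\item Each $H(i,\cdot)$ is real-valued, locally Lipschitz, and non-decreasing in each coordinate.
\item There are $a_{ij}>0$ and $c\in\mathbb R$ such that $H(i,p)\ge\sum_{j\in\mathcal V(i)}a_{ij}p_j-c$ for all $i$ and $p$.
\end{enumerate}
In Sections 3 and 4, the Hamiltonians are arbitrary functions satisfying (H1). To cover the non-convex version of the theorem \cite[Remark 4]{gm}, whose statement presupposes an ergodic solution, we allow (H2) to be replaced by:
\begin{enumerate}
\item[(H2$'$)] Eq.~\eqref{erg} has a solution.
\end{enumerate}

\section{The Hamilton-Jacobi equation: existence, uniqueness, and bounds}

Let $K>0$. We say that a locally Lipschitz function $z$ from an interval to $\mathbb R^N$ is \emph{$K$-averaging} if, at almost every time,
\begin{equation}\label{avg}
-K(z_i-\min z)\le\dot z_i\le K(\max z-z_i),\quad\forall i\in\mathcal I.
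\end{equation}
We begin with the maximum principle for such functions.

\begin{lemma}\label{nested}
If $z$ is $K$-averaging, then $\max z$ is non-increasing and $\min z$ is non-decreasing. If, moreover, $z$ is defined on $\mathbb R_+$ and $\inf_t\osc z(t)=0$, then $z(t)$ converges to a multiple of $\one$ as $t\to+\infty$.
\end{lemma}

\begin{proof}
The function $\max z$ is locally Lipschitz. At almost every interior time $t$, both $z$ and $\max z$ are differentiable and \eqref{avg} holds. Choose $i$ with $z_i(t)=\max z(t)$. The non-negative function $\max z-z_i$ vanishes at $t$, so $\frac d{dt}\max z(t)=\dot z_i(t)\le0$. The minimum is treated in the same way. The intervals $[\min z(t),\max z(t)]$ are therefore nested, and they shrink to a point if their lengths have infimum $0$.
\end{proof}

Eq.~\eqref{HJ} provides two kinds of averaging functions.

\begin{lemma}\label{two}
Assume (H1). For every $R>0$ there is $K>0$ with the following property. If $U$ and $V$ solve Eq.~\eqref{HJ} on an interval where $\osc U\le R$ and $\osc V\le R$, then $U-V$ and $\dot U$ are $K$-averaging on that interval.
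\end{lemma}

\begin{proof}
Let $K>0$ be a common Lipschitz constant of the Hamiltonians on $\{\|p\|_\infty\le3R\}$, for the norm $\|\cdot\|_\infty$. Take $x,y\in\mathbb R^N$ of oscillation at most $R$ and $i\in\mathcal I$. Set $z=x-y$ and $\delta=\max z-z_i\in[0,2R]$. Since $x_j-x_i\le y_j-y_i+\delta$ for all $j$, we have
$$F_i(x)\le H\left(i,(y_j-y_i+\delta)_{j\in\mathcal V(i)}\right)\le F_i(y)+K\delta.$$
Together with the same bound for the pair $(y,x)$, this gives
\begin{equation}\label{basic}
-K(z_i-\min z)\le F_i(x)-F_i(y)\le K(\max z-z_i).
\end{equation}
The choice $x=U(t)$, $y=V(t)$ proves the claim for $U-V$. The function $\dot U=F(U)$ is locally Lipschitz. At an interior time $t$ where it is differentiable, take $x=U(t+h)$ and $y=U(t)$ in \eqref{basic}, divide by $h>0$, and let $h\to0$. This gives \eqref{avg} for $\dot U$.
\end{proof}

We can now solve the equation and bound the oscillation of the solution.

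\begin{proposition}\label{bound}
Assume (H1). For every $g\in\mathbb R^N$, Eq.~\eqref{HJ} has a unique solution $U$ on $\mathbb R_+$ with $U(0)=g$. If (H2) or (H2$'$) also holds, then $\osc U$ is bounded on $\mathbb R_+$.
\end{proposition}

\begin{proof}
Let $U$ be the maximal forward solution given by the Cauchy--Lipschitz theorem. Lemmas \ref{nested} and \ref{two}, applied to $\dot U$ on compact intervals, give
$$\min F(g)\le\dot U_i(t)=F_i(U(t))\le\max F(g),\quad\forall i\in\mathcal I.$$
Hence $U$ does not blow up, and it is defined on $\mathbb R_+$.

Assume (H2). Fix $t$ and set $x=U(t)-(\min U(t))\one$, whose coordinates are non-negative. For every edge $(i,j)$,
$$a_{ij}x_j\le\sum_{k\in\mathcal V(i)}a_{ik}x_k\le\max F(g)+c+x_i\sum_{k\in\mathcal V(i)}a_{ik}.$$
Thus $1+x_j\le B(1+x_i)$ for a constant $B\ge1$ independent of $t$ and of the edge. Every node is reached in at most $N-1$ steps from a node where $x$ vanishes, so $\osc U(t)=\max x\le B^{N-1}$.

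Assume instead that $(\gamma,\xi)$ solves Eq.~\eqref{erg}. The two lemmas, applied to $U(t)-\xi-\gamma t\one$ on compact intervals, give $\osc U(t)\le\osc(g-\xi)+\osc\xi$.
\end{proof}

\section{Long-term behavior in the non-discounted case}

We come to the main result.

\begin{theorem}[Convergence]\label{main}
Assume (H1), and either (H2) or (H2$'$). Let $U$ be the solution of Eq.~\eqref{HJ} with $U(0)=g$. Then Eq.~\eqref{erg} has a solution $(\gamma,\zeta)$ such that
$$\lim_{t\to+\infty}\big(U(t)-\gamma t\one\big)=\zeta.$$
\end{theorem}

\begin{proof}
By Proposition \ref{bound}, $\osc U\le R$ on $\mathbb R_+$ for some $R>0$. Let $K$ be given by Lemma \ref{two}. Then $w=\dot U$ is $K$-averaging on $\mathbb R_+$, so $D=\osc w$ is non-increasing and has a limit $D_\infty\ge0$.

We first show that $D_\infty=0$. Fix $t\ge0$ and $\tau>0$. Choose $i,j$ with $w_i(t+\tau)-w_j(t+\tau)=D(t+\tau)$, and set
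$$\phi(s)=D(t)-\big(w_i(s)-w_j(s)\big),\quad s\in[t,t+\tau].$$
By \eqref{avg}, for almost every $s\in[t,t+\tau]$,
$$-\dot\phi(s)=\dot w_i(s)-\dot w_j(s)\le K\big(D(s)-w_i(s)+w_j(s)\big)\le K\phi(s).$$
So $e^{Ks}\phi(s)$ is non-decreasing. As $\phi(t+\tau)=D(t)-D(t+\tau)\ge0$, it follows that
$$D(t)-\big(w_i(s)-w_j(s)\big)\le e^{K\tau}\big(D(t)-D(t+\tau)\big),\quad\forall s\in[t,t+\tau].$$
We average over $s$. Since $w_i-w_j$ is the derivative of $U_i-U_j$, and $|U_i-U_j|\le R$, we get
$$D(t)\le\frac{2R}\tau+e^{K\tau}\big(D(t)-D(t+\tau)\big).$$
Letting $t\to+\infty$ gives $D_\infty\le2R/\tau$ for every $\tau>0$, so $D_\infty=0$. By Lemma \ref{nested}, there is $\gamma\in\mathbb R$ such that $F(U(t))=w(t)\to\gamma\one$.

Next, the bounded function $U(t)-U_1(t)\one$ converges to some $\eta$ along a sequence $t_n\to+\infty$. We have $\osc\eta\le R$ and, by continuity, $F(\eta)=\gamma\one$. By Lemma \ref{two}, the function $z(t)=U(t)-\eta-\gamma t\one$ is $K$-averaging. Since $\osc z(t_n)\to0$, Lemma \ref{nested} shows that $z(t)\to b\one$ for some $b\in\mathbb R$. The theorem holds with $\zeta=\eta+b\one$.
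\end{proof}

To obtain the statement of \cite[Theorem 3]{gm}, it remains to compare $\zeta$ with a given ergodic solution. We use the usual argument on the set of maximum points, which also appears in \cite{gm}.

\begin{theorem}[Guéant and Manziuk]\label{strict}
In the setting of Theorem \ref{main}, let $(\gamma',\xi)$ be any solution of Eq.~\eqref{erg}. Then $\gamma'=\gamma$, and $q(t)=\max_i(U_i(t)-\gamma t-\xi_i)$ is non-increasing, with a finite limit $q_\infty$. If each $H(i,\cdot)$ is strictly increasing in each coordinate, then
$$\lim_{t\to+\infty}\big(U_i(t)-\gamma t\big)=\xi_i+q_\infty,\quad\forall i\in\mathcal I.$$
\end{theorem}

\begin{proof}
Let $\mathcal M$ be the set of nodes where $\zeta-\xi$ is largest. For $i\in\mathcal M$ we have
\begin{equation}\label{touch}
\zeta_j-\zeta_i\le\xi_j-\xi_i,\quad\forall j\in\mathcal V(i),
\end{equation}
so $\gamma=F_i(\zeta)\le F_i(\xi)=\gamma'$. By symmetry, $\gamma=\gamma'$. Lemmas \ref{nested} and \ref{two} now show that $q$ is non-increasing, and Theorem \ref{main} gives $q_\infty=\max(\zeta-\xi)$.

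Under strict monotonicity, the equality $F_i(\zeta)=F_i(\xi)$ forces equality in \eqref{touch}. Hence $\mathcal V(i)\subset\mathcal M$ for all $i\in\mathcal M$. By connectedness $\mathcal M=\mathcal I$, that is, $\zeta=\xi+q_\infty\one$.
\end{proof}

In particular, under strict monotonicity, the vector $\xi$ in Eq.~\eqref{erg} is unique up to an additive constant.

\begin{remark}
This uniqueness can fail under (A1)--(A4) alone. Take two nodes and $L(i,\lambda)=\lambda+\lambda^2/2$, so that $H(i,p)=\frac12\max(p-1,0)^2$. Theorem \ref{main} applies, and every $g$ with $|g_1-g_2|\le1$ is a constant solution of Eq.~\eqref{HJ}.
\end{remark}

\section{Back to the control problem: verification and vanishing discount}

In this section we assume (A1)--(A4), so that (H1) and (H2) hold. We check that $U$ is the value function. We also check that Theorem \ref{strict} applies to the particular pair $(\gamma,\xi)$ of \cite{gm}, which is defined there through the discounted values $u^r$.

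Let $\Lambda_i(x)$ be the set of maximizers in the supremum defining $F_i(x)$. As noted in Section 2, it is nonempty and bounded, locally uniformly in $x$. The graph of $\Lambda_i$ is closed, by (A2) and the continuity of $F_i$. We start with the standard verification argument.

\begin{lemma}\label{verif}
Let $r\ge0$, and let $V\in C^1([0,T],\mathbb R^N)$ satisfy $\dot V-rV+F(V)=0$ and $V(T)=g$. Then $V=u^{T,r}$. There is a control with $\lambda_s(k,\cdot)\in\Lambda_k(V(s))$ for all $s$ and $k$, and every such control is optimal.
\end{lemma}

\begin{proof}
Fix a control and a starting point $(t,i)$, and let $\mu(s)$ be the law of $X_s$. The function $\mu$ is absolutely continuous. By Kolmogorov's forward equation, for almost every $s$,
\begin{align*}
\frac d{ds}\left(e^{-r(s-t)}\mu(s)\cdot V(s)\right)
&=e^{-r(s-t)}\sum_k\mu_k(s)\Big(\sum_{j\in\mathcal V(k)}\lambda_s(k,j)\big(V_j(s)-V_k(s)\big)-F_k(V(s))\Big)\\
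&\le e^{-r(s-t)}\,\mathbb E\left[L\big(X_s,\lambda_s(X_s,\cdot)\big)\right].
\end{align*}
Integrating over $[t,T]$ shows that the expectation in \eqref{value} is at most $V_i(t)$. Equality holds if $\lambda_s(k,\cdot)\in\Lambda_k(V(s))$ for all $s$ and $k$. Finally, the map $s\in[0,T]\mapsto\Lambda_k(V(s))$ has nonempty values and a compact graph. Its lexicographically smallest element is therefore a bounded Borel function of $s$, which provides such a control.
\end{proof}

The vanishing discount limit follows from Theorem \ref{main} through the classical correspondence between discounting and forced returns to a reference node (see \cite{ross}).

\begin{proposition}\label{discount}
Let $(\gamma,\zeta)$ be as in Theorem \ref{main}. Then $|u_k^r-\gamma/r|\le\osc\zeta$ for all $r>0$ and $k\in\mathcal I$. Consequently, as $r\to0$, we have $ru^r\to\gamma\one$, the vectors $u^r-u_1^r\one$ remain bounded, and each of their limit points $\xi$ satisfies $F(\xi)=\gamma\one$.
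\end{proposition}

\begin{proof}
For each $i\ne1$, add the edge $(i,1)$ to $\mathcal G$ if it is missing, and add $rp_1$ to $H(i,p)$. This preserves (H1) and (H2), and replaces $F_i(x)$ by $F_i(x)+r(x_1-x_i)$. Theorem \ref{main} thus provides $\beta\in\mathbb R$ and $y\in\mathbb R^N$, normalized by $y_1=0$, such that $F(y)-ry=\beta\one$. The vector $v=y+(\beta/r)\one$ then satisfies $F(v)=rv$.

Apply Lemma \ref{verif} to the constant function $V=v$, with terminal payoff $v$. On every horizon, any control started at $i$ earns at most $v_i$, and a constant control with values in the sets $\Lambda_k(v)$ earns exactly $v_i$. We may let $T\to+\infty$, by (A3) and monotone convergence, and we obtain $v=u^r$.

At a node $i$ where $u^r-\zeta$ is largest, (H1) gives $ru_i^r=F_i(u^r)\le F_i(\zeta)=\gamma$. Hence, for all $k$,
$$u_k^r\le u_i^r+\zeta_k-\zeta_i\le\frac\gamma r+\osc\zeta.$$
The lower bound follows in the same way from a node where $u^r-\zeta$ is smallest. The last assertion is obtained by passing to the limit in $F(u^r-u_1^r\one)=ru^r$.
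\end{proof}

We end with the consequences for Problem \eqref{value}, which include \cite[Corollary 1]{gm}.

\begin{corollary}
Assume (A1)--(A4), and let $(\gamma,\zeta)$ be as in Theorem \ref{main}. For all $i\in\mathcal I$ and $t\ge0$, we have $\gamma=\lim_{r\to0}ru_i^r$ and
$$u_i^{T,0}(t)=\gamma(T-t)+\zeta_i+o(1)\quad\text{as }T\to+\infty.$$
The optimal intensities at time $t$ and node $i$ given by Lemma \ref{verif} remain bounded as $T\to+\infty$, and their limit points belong to $\Lambda_i(\zeta)$. If the Hamiltonians are strictly increasing in each coordinate, and $\xi$ is any limit point of $u^r-u_1^r\one$ as $r\to0$, then $\zeta=\xi+q_\infty\one$ and $\Lambda_i(\zeta)=\Lambda_i(\xi)$.
\end{corollary}

\begin{proof}
Lemma \ref{verif} gives $u^{T,0}(t)=U(T-t)$, so the expansion is Theorem \ref{main}. The optimal intensities belong to $\Lambda_i(U(T-t))=\Lambda_i(U(T-t)-\gamma(T-t)\one)$, and $\Lambda_i$ is locally bounded with a closed graph. The remaining assertions follow from Proposition \ref{discount} and Theorem \ref{strict}.
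\end{proof}

\begin{thebibliography}{99}

\bibitem{agnt} M. Akian, S. Gaubert, U. Naepels, and B. Terver. Solving irreducible stochastic mean-payoff games and entropy games by relative Krasnoselskii-Mann iteration. arXiv:2305.02458, 2023.

\bibitem{as} D. Angeli and E. D. Sontag. A global convergence result for strongly monotone systems with positive translation invariance. arXiv:math/0602005, 2006.

\bibitem{bb} J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In \emph{Theory and Applications of Nonlinear Operators of Accretive and Monotone Type}, pages 51--81. Dekker, 1996.

\bibitem{bcp} M. Bravo, R. Cominetti, and M. Pavez-Signé. Rates of convergence for inexact Krasnosel'skii-Mann iterations in Banach spaces. arXiv:1705.09340, 2017.

\bibitem{dfg} D. Deplano, M. Franceschelli, and A. Giua. Novel stability conditions for nonlinear monotone systems and consensus in multiagent networks. \emph{IEEE Transactions on Automatic Control}, 68, 2023.

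\bibitem{ds} A. Duvall and E. D. Sontag. A remark on omega limit sets for non-expansive dynamics. arXiv:2404.02352, 2024.

\bibitem{gg} S. Gaubert and J. Gunawardena. The Perron-Frobenius theorem for homogeneous, monotone functions. \emph{Transactions of the American Mathematical Society}, 356:4931--4950, 2004.

\bibitem{gs} S. Gaubert and N. Stott. A convergent hierarchy of non-linear eigenproblems to compute the joint spectral radius of nonnegative matrices. arXiv:1805.03284, 2018.

\bibitem{gueant} O. Guéant. Optimal control on finite graphs: asymptotic optimal controls and ergodic constant in the case of entropic costs. arXiv:2011.02212, 2020.

\bibitem{gm} O. Guéant and I. Manziuk. Optimal control on graphs: existence, uniqueness, and long-term behavior. \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 26, 2020. Statements are numbered as in arXiv:1902.08926.

\bibitem{ishikawa} S. Ishikawa. Fixed points and iteration of a nonexpansive mapping in a Banach space. \emph{Proceedings of the American Mathematical Society}, 59:65--71, 1976.

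\bibitem{jcb} S. Jafarpour, P. Cisneros-Velarde, and F. Bullo. Weak and semi-contraction for network systems and diffusively coupled oscillators. \emph{IEEE Transactions on Automatic Control}, 67, 2022.

\bibitem{lembersky} M. R. Lembersky. On maximal rewards and $\varepsilon$-optimal policies in continuous time Markov decision chains. \emph{The Annals of Statistics}, 2(1):159--169, 1974.

\bibitem{odoni} A. R. Odoni. On finding the maximal gain for Markov decision processes. \emph{Operations Research}, 17:857--860, 1969.

\bibitem{ross} S. M. Ross. Non-discounted denumerable Markovian decision models. \emph{The Annals of Mathematical Statistics}, 39:412--423, 1968.

\end{thebibliography}

\end{document}
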